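\documentclass[11pt]{article}
\usepackage[top=1in,bottom=1in,left=1.3in,right=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{main}{Main Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xc}[1]{\par\medskip\noindent{\em #1} }
\newcommand{\mab}[1]{\par\medskip\noindent{\bf #1} }

\begin{document}

\title{The Failure Probability of the $H$-property for Graphons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Belabbas and Chen gave geometric conditions under which a graph sampled from a step-graphon has a Hamiltonian decomposition with probability tending to one. We determine the speed of this convergence. For every measurable graphon with this property, we find the logarithm of the failure probability up to a factor $1+o(1)$, whether the decay is exponential or slower. We do the same for Hamilton cycles when the graphon is also connected. For the step-graphons covered by their theorem, we find both failure probabilities themselves up to a factor $1+o(1)$.
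\end{abstract}

\section{Introduction and Main Result}

A graphon has the $H$-property if the large graphs sampled from it are very likely to be covered by disjoint cycles. Belabbas, Chen and Ba\c{s}ar~\cite{BCB} introduced the notion, motivated by structural stability and controllability, and found necessary conditions for step-graphons. Belabbas and Chen~\cite{BC} then proved that a step-graphon with connected skeleton graph has the $H$-property if the skeleton has an odd cycle and the concentration vector lies in the relative interior of the edge polytope. Later work treats the boundary of the polytope~\cite{GC}, directed step-graphons and Hamilton cycles~\cite{Chen}, and necessary conditions for general graphons~\cite{BC2}. Garbe, Hladk\'y and Piga~\cite{GHP} characterized the graphons whose samples are asymptotically almost surely Hamiltonian.

Less is known about the probability of failure. Gao, Hu and Chen~\cite{GHC} established convergence rates of exponential and of root-$n$ type for step-graphons. For constant graphons, a theorem of Alon and Krivelevich~\cite{AK} shows that non-Hamiltonicity is asymptotically as likely as a node of degree at most one. To our knowledge, the exact exponent has not been determined even for step-graphons. In this paper we determine the logarithmic asymptotics for every graphon with the $H$-property, and the exact asymptotics in the setting of~\cite{BC}.

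\mab{$H$-property:}
A {\em graphon} is a symmetric measurable map $W:[0,1]^2\to[0,1]$. To sample $G_n\sim W$ on a set $V$ of $n$ nodes, give the nodes independent uniform {\em coordinates} $y_v\in[0,1]$, and then join each pair $u\ne v$ independently with probability $W(y_u,y_v)$. Orienting every edge both ways gives a digraph $\vec G_n$. A {\em Hamiltonian decomposition} is a family of node-disjoint directed cycles of $\vec G_n$ that covers $V$; cycles of length two are allowed. Put
\begin{align*}
P_n&:=\bP(\vec G_n\text{ has no Hamiltonian decomposition}),\\
P_n^\circ&:=\bP(G_n\text{ has no Hamilton cycle}).
\end{align*}
Then $P_n\le P_n^\circ$, and $W$ has the {\bf $H$-property} if $P_n\to0$.

\mab{Key objects:}
Three parameters of $W$ govern these probabilities. Let $\mu$ be Lebesgue measure. An infimum over the empty set is taken to be $1$.

\begin{definition}[Minimum degree]
Let $d(x):=\int W(x,y)\,dy$ and $\Phi(t):=\mu\{d\le t\}$. The {\bf minimum degree} $\delta$ is the essential infimum of $d$. We also set
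\[
\lambda_n:=n\int(1-d)^{n-1},\qquad \lambda_n^\circ:=\lambda_n+n(n-1)\int d\,(1-d)^{n-2}.
\]
\end{definition}

These are the expected numbers of nodes of degree zero and of degree at most one. Note that $\lambda_n^{1/n}\to1-\delta$.

\begin{definition}[Hall margin]
A measurable set $A$ is {\bf independent} if $W=0$ a.e.\ on $A\times A$. Let $N(A):=\{y\notin A\mid\int_AW(x,y)\,dx>0\}$. The {\bf Hall margin} is
\[
\theta:=\inf\Big\{\big(\sqrt{\mu(N(A))}-\sqrt{\mu(A)}\big)_+^2\ \Big|\ A\text{ independent},\ \mu(A)>0\Big\}.
\]
\end{definition}

\begin{definition}[Connectivity]
A {\bf separation} is a pair of disjoint sets $A,B$ of positive measure with $W=0$ a.e.\ on $A\times B$. The {\bf connectivity} $\kappa$ is the infimum of $1-\mu(A)-\mu(B)$ over all separations.
\end{definition}

\mab{Main result:}
We use the following conditions.

\xc{Condition A:} $\Phi(t)=o(t)$ as $t\downarrow0$.

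\xc{Condition B:} $\mu(N(A))>\mu(A)$ for every independent set $A$ of positive measure.

\xc{Condition C:} $W$ is connected, i.e., $\mu(A)+\mu(B)<1$ for every separation.

\begin{main}
Let $W$ be a graphon satisfying Conditions A and B. In the statements on $P_n^\circ$, assume Condition C as well.
\begin{enumerate}
\item If $\delta>0$, then
\[
\lim_{n\to\infty}P_n^{1/n}=1-\min\{\delta,\theta\}<1,\qquad
\lim_{n\to\infty}(P_n^\circ)^{1/n}=1-\min\{\delta,\theta,\kappa\}<1.
\]
\item If $\delta=0$, then $\lambda_n\to0$, $P_n=\lambda_n^{1+o(1)}$ and $P_n^\circ=\lambda_n^{1+o(1)}$.
\end{enumerate}
\end{main}

\begin{remark}\label{rem:nec}
Conditions A and B are necessary for $P_n\to0$, and all three are necessary for $P_n^\circ\to0$; see Subsection~\ref{ssec:main}. The theorem therefore covers every graphon for which these probabilities tend to zero. For the qualitative equivalence we refer to~\cite{GHP}, and Condition A comes from the work of Hladk\'y and Viswanathan~\cite{HV} on connectivity. Our contribution is the rates, and the proofs do not use these two papers.
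\end{remark}

When small degrees are the dominant cause of failure, a mild extra hypothesis gives the probabilities themselves. For sequences, $\sim$ means that the ratio tends to one.

\begin{theorem}\label{thm:local}
Let $W$ satisfy Conditions A and B and one of the following:
\begin{enumerate}
\item $\delta=0$ and $\|W\|_\infty<1$;
\item $\delta=0$ and $\Phi(2t)=O(\Phi(t))$ as $t\downarrow0$;
\item $0<\delta<\theta$ and $\|W\|_\infty<1$.
\end{enumerate}
Then $P_n\sim\lambda_n$. If moreover Condition C holds, and $\delta<\kappa$ in case~3, then $P_n^\circ\sim\lambda_n^\circ$.
\end{theorem}

For step-graphons we obtain exact asymptotics in every regime. Let $[0,1]$ be split into intervals, called {\em classes}, indexed by $U=\{1,\dots,q\}$, and let $W=p_{ij}$ on the product of classes $i$ and $j$. The {\em concentration vector} $x^*$ lists the lengths of the classes. The {\em skeleton graph} $S$ has node set $U$ and an edge or loop $ij$ whenever $p_{ij}>0$. The {\em edge polytope} is the convex hull of the vectors $(e_i+e_j)/2$ over these edges and loops. For $J\subseteq U$, let $N(J)$ be its neighborhood in $S$, let $V_J$ be the set of nodes of $G_n$ with class in $J$, and put $n(J):=|V_J|$ and $x(J):=\sum_{j\in J}x_j$.

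\begin{definition}[Barrier]
A {\bf Hall barrier} is a pair $(I,C)$, where $I\subseteq U$ is nonempty and spans no edge or loop, and $C=N(I)$. A {\bf cut barrier} is a pair $(I,C)$, where $I=\emptyset$ and $S-C$ has at least two components. For a barrier of either kind, let
\[
a:=x^*(I),\qquad b:=x^*(C),\qquad \Delta:=n(C)-n(I),
\]
and let $c$ be the number of components of $S-(I\cup C)$. The {\bf margin} of the barrier is $\gamma:=(\sqrt b-\sqrt a)^2$.
\end{definition}

The hypotheses of~\cite{BC} imply Condition B, which here says that $b>a$ for each Hall barrier. Indeed, under those hypotheses the edge polytope has full dimension in the simplex and $x^*$ is interior to it, while $x(C)-x(I)$ is nonnegative on the polytope and nonconstant on the simplex.

\begin{theorem}\label{thm:step}
Let $W\not\equiv1$ be a step-graphon with connected skeleton graph that satisfies Condition B. Then
\begin{align}
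P_n&\sim\lambda_n+\sum_{\text{\rm Hall barriers}}\bP(\Delta<0),\label{eq:stepH}\\
P_n^\circ&\sim\lambda_n^\circ+\sum_{\text{\rm all barriers}}\bP(\Delta<c).\label{eq:stepC}
\end{align}
For a cut barrier, $\bP(\Delta<c)\sim\binom n{c-1}b^{c-1}(1-b)^{n-c+1}$. For a Hall barrier and a fixed integer $j$,
\begin{equation}\label{eq:walk}
\bP(\Delta<j)\sim\frac{(1-\gamma)^{n+1/2}}{2(ab)^{1/4}\sqrt{\pi n}}\sum_{s=-\infty}^{j-1}\omega_{n,s}\Big(\frac ba\Big)^{s/2},
\end{equation}
where $\omega_{n,s}=1$ if $a+b<1$, and $\omega_{n,s}=1+(-1)^{n+s}$ if $a+b=1$.
\end{theorem}

\begin{example}
Each of the three parameters can decide the rate.

(a) Let $S$ be a triangle without loops, $x^*=(\frac13,\frac13,\frac13)$, and $W=p$ on its support. If $p\le\frac32-\sqrt2$, then $P_n\sim n(1-2p/3)^{n-1}$. For larger $p$, the asymptotics no longer depend on $p$: we have $P_n\sim6(2\pi n)^{-1/2}(2\sqrt2/3)^n$ for even $n$, and $\sqrt2$ times this for odd $n$.

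(b) Let $S$ be a path on three nodes with a loop at each, $x^*=(\frac25,\frac15,\frac25)$, and $W=1$ on its support. Then $P_n\sim2n(2/5)^n$, whereas $P_n^\circ\sim\frac n4(4/5)^n$.

(c) For $W(x,y)=\sqrt{xy}$, Theorem~\ref{thm:local} gives $P_n\sim\frac9{2n}$ and $P_n^\circ\sim\frac{27}{2n}$.
\end{example}

\mab{Outline of proof:}
The proof has four steps.

\xc{Step 1:} We show deterministically that a graph can fail in only two ways. Either it violates a degree condition of the type introduced by P\'osa~\cite{Posa}, or it has a {\em gap}, a pair of large sets with few edges between them. As in~\cite{GHP}, nodes of small degree are first covered by paths. We then apply a theorem of K\"uhn, Osthus and Treglown~\cite{KOT}.

\xc{Step 2:} We bound the probability of a gap by an entropy argument. This step is close to the large deviation principle at speed $n$ of Greb\'ik and Pikhurko~\cite{GP}, and it uses weak limits in the manner of Dole\v{z}al and Hladk\'y~\cite{DH}.

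\xc{Step 3:} We show that, on the logarithmic scale, violating the degree condition is as likely as having an isolated node. To avoid a union bound over sets, we compare the degree of a single node with its rank. The Main Theorem follows, and the same comparison for pairs of nodes gives Theorem~\ref{thm:local}.

\xc{Step 4:} For step-graphons, we locate the most likely class sizes for each barrier. Near them, the single integer $\Delta$ decides whether the required cycles exist.

\mab{Notation:}
The degrees of a graph on $n$ nodes are $d_1\le\dots\le d_n$, and $N(X)$ is the set of nodes with a neighbor in $X$. In a graph or digraph, $e(X,Y)$ counts the pairs $(u,v)\in X\times Y$ with an edge from $u$ to $v$; the sets may overlap. For probability vectors, $D(x\|z):=\sum_ix_i\log(x_i/z_i)$. Inequalities involving $n$ are asserted for large $n$.

\section{Analysis and Proof of the Main Theorem}

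We use three standard estimates. First, $\bP(\Bin(n-2,u)\le sn)\le\eps^{-sn}(1-u+\eps)^{n-2}$ for every $\eps\in(0,1)$, so
\begin{equation}\label{eq:bin}
\lim_{s\downarrow0}\ \limsup_{n\to\infty}\ \bP(\Bin(n-2,u)\le sn)^{1/n}\le1-u.
\end{equation}
Second, the empirical distribution of $n$ independent samples from a distribution $z$ on $k$ points lies in a set $\Gamma$ with probability at most
\begin{equation}\label{eq:types}
(n+1)^k\exp\big(-n\inf_{x\in\Gamma}D(x\|z)\big);
\end{equation}
see~\cite[Section~2.1]{DZ}. Third, Hoeffding's inequality~\cite{Hoe}, applied conditionally on the coordinates, shows that with probability at least $1-2\cdot4^n\exp(-n^{3/2})$,
\begin{equation}\label{eq:edges}
\Big|e(X,Y)-\sum_{u\in X,\ v\in Y,\ u\ne v}W(y_u,y_v)\Big|\le n^{7/4}\quad\text{for all }X,Y\subseteq V.
\end{equation}

\subsection{A deterministic criterion}

\begin{definition}[Gap]
In a graph or digraph on $M$ nodes, a pair $(X,Y)$ is a {\bf $(\tau,\nu)$-gap} if
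\[
|X|,|Y|\ge\tau M,\qquad|X|+|Y|\ge(1-\nu)M,\qquad e(X,Y)\le\nu M^2.
\]
It is {\bf nested} if $X\subseteq Y$.
\end{definition}

A digraph on $M$ nodes is a {\em robust $(\nu,\tau)$-outexpander} if, whenever $\tau M<|X|<(1-\tau)M$, at least $|X|+\nu M$ nodes have at least $\nu M$ in-neighbors in $X$. The theorem of~\cite{KOT} is as follows: for every $\eta>0$ there is $\tau>0$ such that, for every $\nu\in(0,\tau]$, every sufficiently large robust $(\nu,\tau)$-outexpander with all in- and out-degrees at least $\eta M$ has a Hamilton cycle.

If $X$ violates expansion and $\nu\le\tau/2$, then $X$ and the set of nodes with fewer than $\nu M$ in-neighbors in $X$ form a $(\tau/2,\nu)$-gap. We may thus restate the theorem.

\begin{lemma}[\cite{KOT}]\label{lem:KOT}
For every $\eta>0$ there is $\tau\in(0,1)$ such that, for every $\nu>0$ and all large $M$, a digraph on $M$ nodes with all in- and out-degrees at least $\eta M$ and with no $(\tau,\nu)$-gap has a Hamilton cycle.
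\end{lemma}

By Hall's theorem, $\vec G$ has no Hamiltonian decomposition exactly when $|N(X)|<|X|$ for some $X$. Replacing $X$ by $X\setminus N(X)$, whose neighbors lie in $N(X)\setminus X$, we may take $X$ to be independent. We call such an independent set a {\em violator}. The criterion goes back to Tutte~\cite{Tutte}.

\begin{proposition}\label{prop:det}
Fix $\alpha,\nu\in(0,1)$. Let $n$ be large, and let $G$ be a graph on $n$ nodes with
\begin{equation}\label{eq:posa}
d_i\ge10i\qquad\text{for }2\le i\le\alpha n.
\end{equation}
\begin{enumerate}
\item If $d_1\ge1$ and $G$ has no nested $(\alpha,\nu)$-gap, then $\vec G$ has a Hamiltonian decomposition.
\item If $d_1\ge2$ and $G$ has no $(\alpha,\nu)$-gap, then $G$ has a Hamilton cycle.
\end{enumerate}
\end{proposition}

\begin{proof}
A violator $X$ of size $s$ forces $d_s<s$, so $s>\alpha n$. Then $(X,V\setminus N(X))$ is a nested gap. This proves item~1.

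For item~2, label the nodes so that $v_i$ has degree $d_i$. Let $\beta:=\min\{\alpha,\nu\}/6$, $\ell:=\lfloor\beta n\rfloor$ and $L:=\{v_1,\dots,v_\ell\}$. We build a forest in $\ell$ steps. At step $i$, we raise the degree of $v_i$ in the forest to two by joining it to neighbors not yet in the forest. At most $3(i-1)$ nodes are in the forest before this step, and $d_i\ge3i-1$, so this is possible. The result is a union of disjoint paths, on at most $3\ell$ nodes, whose interior nodes are exactly those of $L$.

Orient each path, and regard every node outside the forest as a trivial path. Each path $z$ has a first node $z^-$ and a last node $z^+$, both outside $L$. Let $Q$ be the digraph on these $M\ge n-3\ell$ paths with an edge from $z$ to $w\ne z$ whenever $z^+$ is adjacent to $w^-$. A Hamilton cycle of $Q$ gives one of $G$.

Since $\deg z^+\ge10\ell$, the out-degree of $z$ is at least
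\[
\deg z^+-3\ell\ge\tfrac12\deg z^+\ge\beta M.
\]
The same holds for in-degrees, with $z^-$. Take $\tau$ from Lemma~\ref{lem:KOT} for $\eta=\beta$, and put $\nu':=\min\{\nu/2,\tau^2/3\}$. It suffices to exclude a $(\tau,\nu')$-gap $(X,Y)$ in $Q$. By symmetry, let $s:=|X|\le|Y|$.

If $s\ge\alpha n$, consider the last nodes of the paths in $X$ and the first nodes of the paths in $Y$. These two sets have total size at least $(1-\nu)n$, and at most $\nu'M^2+n$ edges join them. They form an $(\alpha,\nu)$-gap in $G$, a contradiction.

If $s<\alpha n$, at least $s/2$ paths of $X$ end at a node of index at least $s/2$. By~\eqref{eq:posa}, each has out-degree at least $5s/2$. At most $s+\nu'M\le3s/2$ nodes of $Q$ lie outside $Y$. Hence $e(X,Y)\ge s^2/2>\nu'M^2$, again a contradiction.
\end{proof}

\subsection{On the probability of a gap}

For $\tau>0$, define
\[
\Lambda^\circ(\tau):=\inf_{\nu>0}\ \limsup_{n\to\infty}\ \bP(G_n\text{ has a }(\tau,\nu)\text{-gap})^{1/n}.
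\]
Define $\Lambda(\tau)$ in the same way with nested gaps.

\begin{proposition}\label{prop:gap}
Under Condition B, we have $\Lambda(\tau)<1$ and $\Lambda(\tau)\le1-\theta$. Under Conditions B and C, we have $\Lambda^\circ(\tau)<1$ and $\Lambda^\circ(\tau)\le1-\min\{\theta,\kappa\}$.
\end{proposition}

\begin{proof}
We treat both cases together. We may assume that the quantity in question is positive, and we write it as $e^{-L}$.

\xc{Discretization:} Fix $\eps>0$. Split $[0,1]$ into $k$ equal intervals, and let $W_k$ be the average of $W$ over the resulting squares. Then $\xi:=\|W-W_k\|_1\to0$ as $k\to\infty$. Let $T$ be the average of $|W-W_k|(y_u,y_v)$ over all pairs of distinct nodes, and put $r:=\lfloor n/2\rfloor$.

Following~\cite{Hoe}, write $T$ as an average, over all matchings of size $r$ on $V$, of means of $r$ independent terms. Jensen's inequality gives $\bE e^{trT}\le(1+e^t\xi)^r$ for $t\ge0$. Taking $e^t=1/\xi$ yields
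\[
\bP(T\ge\eps/2)\le(2\xi^{\eps/2})^r,
\]
which also holds if $\xi=0$. Fix $k$ so large that this is at most $e^{-(L+2\eps)n}$.

The {\em histogram} of a node set is the function whose value on each interval is $k/n$ times the number of its nodes in that interval. Let $h$ be the histogram of $V$. By~\eqref{eq:types},
\[
\bP\Big(\int h\log h>L+2\eps\Big)\le(n+1)^ke^{-(L+2\eps)n}.
\]
On the other hand, a $(\tau,\eps)$-gap has probability at least $e^{-(L+\eps)n}$ for infinitely many $n$. So for some large $n$ there is an outcome with a gap $(X,Y)$ for which~\eqref{eq:edges} holds, $T<\eps/2$ and $\int h\log h\le L+2\eps$. The histograms $f,g$ of $X,Y$ satisfy $0\le f,g\le h$ and
\[
\int f,\ \int g\ge\tau,\qquad\int(f+g)\ge1-\eps,\qquad\iint W(x,y)f(x)g(y)\le2\eps.
\]
For the last bound, note that the integral equals $n^{-2}\sum_{u\in X,v\in Y}W_k(y_u,y_v)$. In the nested case we also have $f\le g$.

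\xc{Passage to the limit:} Take such functions $f_j,g_j,h_j$ for $\eps=1/j$. The entropy bound makes them uniformly integrable. By the Dunford--Pettis theorem, a subsequence converges weakly in $L^1$ to limits $f,g,h$. The linear inequalities pass to the limit, and $\int h=1$. The entropy is convex and lower semicontinuous, so $\int h\log h\le L$.

The functions $\int W(\cdot,y)g_j(y)\,dy$ are bounded by $1$ and converge almost everywhere. Uniform integrability of the $f_j$ then gives $\iint W(x,y)f(x)g(y)=0$. Thus $A:=\{f>0\}$ and $B:=\{g>0\}$ have positive measure, $W=0$ a.e.\ on $A\times B$, and $\int_Ah+\int_Bh\ge1$.

\xc{The entropy bound:} Put $a:=\mu(A\cap B)$ and $b:=1-\mu(A\cup B)$. For $t\ge0$, the function $\varphi:=t(1_A+1_B-1)$ has $\int h\varphi\ge0$. Jensen's inequality gives $\int h\log h\ge\int h\varphi-\log\int e^\varphi$. Therefore
\[
e^{-L}\le\inf_{t\ge0}\big(1-a-b+ae^t+be^{-t}\big)=1-(\sqrt b-\sqrt a)_+^2.
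\]
Suppose $a>0$, as is always so in the nested case. Then $A\cap B$ is independent, and its neighborhood avoids $A\cup B$ up to a null set. So $(\sqrt b-\sqrt a)_+^2$ is at least $\theta$, and it is positive by Condition B. If $a=0$, then $(A\setminus B,B)$ is a separation. So $b\ge\kappa$, and $b>0$ by Condition C.
\end{proof}

\subsection{On nodes of small degree}\label{ssec:small}

In this subsection we assume Condition A and $\delta=0$. For every $s>0$, dominated convergence gives
\begin{equation}\label{eq:laplace}
n\int e^{-snd(x)}\,dx=\int_0^\infty e^{-t}\,n\,\Phi\Big(\frac t{sn}\Big)\,dt\longrightarrow0.
\end{equation}
Put $w:=(1-d)^{n-1}$. Then $\lambda_n=n\int w\to0$ and $n\int w^{1/2}\le1$. Since $\lambda_n^{1/n}\to1$, exponentially small terms are $o(\lambda_n)$.

Given $\eps\in(0,1/10)$, choose $t_0\in(0,\eps)$ so that, for $0\le t\le t_0$,
\begin{equation}\label{eq:t0}
\Phi(t)\le\eps^{21}t,\qquad e^{-(1-2\eps)t}\le(1-t)^{1-3\eps},\qquad1-t-\Phi(t)\ge(1-t)^{1+\eps}.
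\end{equation}
Set $\alpha:=t_0/80$. By Chernoff's bound, it is exponentially unlikely that some node $v$ with $d(y_v)>t_0$ has degree at most $20\alpha n+1$.

\begin{proposition}\label{prop:small}
For large $n$,
\[
\lambda_n^{1+3\eps}\le\bP(d_1=0)\le\bP(d_i<10i\text{ for some }1\le i\le\alpha n)\le\lambda_n^{1-7\eps}.
\]
\end{proposition}

\begin{proof}
{\em Upper bound:} Suppose that $i\le\alpha n$ nodes have degree below $10i$. Among them, let $v$ maximize $d(y_v)$. Let $R_v$ count the nodes $u\ne v$ with $d(y_u)\le d(y_v)$. Then $R_v\ge i-1$, so
\begin{equation}\label{eq:rank}
\deg v-10R_v<10.
\end{equation}
Outside an exponentially unlikely event, we also have $d(y_v)\le t_0$.

Now fix a node $v$ and condition on $y_v$, with $t:=d(y_v)\le t_0$. The left side of~\eqref{eq:rank} is a sum of $n-1$ independent copies of $\chi-10\chi'$, where $\chi,\chi'$ are indicators with means $t$ and $\Phi(t)$. By~\eqref{eq:t0},
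\[
\bE\,\eps^{\chi-10\chi'}\le1-(1-\eps)t+\eps^{-10}\Phi(t)\le1-(1-2\eps)t\le(1-t)^{1-3\eps}.
\]
By Markov's inequality, the expected number of nodes satisfying~\eqref{eq:rank} and $d(y_v)\le t_0$ is at most $\eps^{-10}n\int w^{1-3\eps}$. H\"older's inequality gives
\[
n\int w^{1-3\eps}\le\Big(n\int w\Big)^{1-6\eps}\Big(n\int w^{1/2}\Big)^{6\eps}\le\lambda_n^{1-6\eps},
\]
and the upper bound follows.

\xc{Lower bound:} The events ``$v$ is isolated and $R_v=0$'' are disjoint for distinct $v$. Given $d(y_v)=t\le t_0$, such an event has probability at least $(1-t-\Phi(t))^{n-1}$. Hence $\bP(d_1=0)\ge n\int_{\{d\le t_0\}}w^{1+\eps}$. By H\"older's inequality again,
\[
\frac{\lambda_n}2\le n\int_{\{d\le t_0\}}w\le\Big(n\int_{\{d\le t_0\}}w^{1+\eps}\Big)^{\frac1{1+2\eps}}\Big(n\int w^{1/2}\Big)^{\frac{2\eps}{1+2\eps}}.
\]
So $\bP(d_1=0)\ge(\lambda_n/2)^{1+2\eps}\ge\lambda_n^{1+3\eps}$.
\end{proof}

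\subsection{Proof of the Main Theorem}\label{ssec:main}

We need one more estimate, an instance of the method of Bahadur and Ranga Rao~\cite{BR}.

\begin{lemma}\label{lem:walk}
Take disjoint subsets of $[0,1]$ of measures $0<a<b$. Let $\Delta$ be the number of coordinates in the second minus the number in the first, and let $\gamma:=(\sqrt b-\sqrt a)^2$. Then~\eqref{eq:walk} holds.
\end{lemma}

\begin{proof}
Multiply the uniform density by $\sqrt{b/a}$ on the first set and by $\sqrt{a/b}$ on the second, and divide by the total mass $1-\gamma$. Under the resulting law $\mathbb Q$, the variable $\Delta$ is a symmetric random walk with step variance $\sigma^2=2\sqrt{ab}/(1-\gamma)$. Moreover,
\[
\bP(\Delta=s)=(1-\gamma)^n(b/a)^{s/2}\,\mathbb Q(\Delta=s).
\]
By the local limit theorem, $\sigma\sqrt{2\pi n}\,\mathbb Q(\Delta=s)$ is uniformly bounded and equals $\omega_{n,s}+o(1)$ for fixed $s$. Summing over $s<j$ proves the claim, by dominated convergence.
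\end{proof}

\begin{proof}[Proof of the Main Theorem]
For any $\alpha,\nu\in(0,1)$, Proposition~\ref{prop:det} gives
\begin{equation}\label{eq:master}
P_n^\circ\le\bP(d_i<10i\text{ for some }i\le\alpha n)+\bP(G_n\text{ has an }(\alpha,\nu)\text{-gap}).
\end{equation}
The same bound holds for $P_n$ with nested gaps. By Proposition~\ref{prop:gap}, for every $\alpha$ there is a $\nu$ that makes the last term exponentially small. Item~2 now follows from Proposition~\ref{prop:small}, since $\eps$ is arbitrary and an isolated node rules out a Hamiltonian decomposition.

Let $\delta>0$. The first term of~\eqref{eq:master} is at most $n\,\bP(\Bin(n-2,\delta)\le10\alpha n)$. A small fixed $\alpha$ shows that the failure probabilities decay exponentially. Letting $\nu\to0$ and then $\alpha\to0$, we obtain the upper bounds of item~1 from~\eqref{eq:bin} and Proposition~\ref{prop:gap}.

The lower bounds come from three events. First, a given node is isolated with probability $\lambda_n/n$, so $\liminf P_n^{1/n}\ge1-\delta$. Second, let $A$ be independent with $\mu(A)>0$. If more coordinates fall in $A$ than in $N(A)$, then the nodes in $A$ almost surely form a violator. Lemma~\ref{lem:walk} and an infimum over $A$ give $\liminf P_n^{1/n}\ge1-\theta$. Third, for a separation $(A,B)$, the graph $G_n$ is disconnected with probability at least $\mu(A)\mu(B)(\mu(A)+\mu(B))^{n-2}$. Hence $\liminf(P_n^\circ)^{1/n}\ge1-\kappa$.
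\end{proof}

\xc{Necessity of the conditions:} If Condition A fails, there are $s\in(0,1)$ and infinitely many $n$ such that $d\le1/n$ on a set of measure $s/n$. The number $Z$ of isolated nodes with coordinate in that set has $\bE Z\ge s/e$ and $\bE Z^2\le2s$. So $P_n\ge s/(2e^2)$ for these $n$. If Condition B fails for a set $A$, then $A$ receives more coordinates than $N(A)$ with probability at least $1/2-o(1)$. If Condition C fails, $G_n$ is disconnected with probability $1-o(1)$. This justifies Remark~\ref{rem:nec}.

\subsection{Proof of Theorem~\ref{thm:local}}

Let $v\ne v'$ be nodes with $t:=d(y_v)\ge t':=d(y_{v'})$. Among the other nodes, let $K$ count those adjacent to $v$ or $v'$, and let $R$ count those whose value of $d$ is at most $t'$. Call the pair {\em bad} if
\[
K<20\min\{R+2,\alpha n\}.
\]
If~\eqref{eq:posa} fails at $i$, take $i$ nodes of degree below $10i$. The two with the largest values of $d$ form a bad pair. Any two nodes of degree at most one also form a bad pair.

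It suffices to show that, for some $\alpha>0$, the expected number $M_n$ of bad pairs is $o(\lambda_n)$. Indeed, Bonferroni's inequality then gives $\bP(d_1=0)\sim\lambda_n$ and $\bP(d_1\le1)\sim\lambda_n^\circ$. Also, \eqref{eq:posa} fails with probability $o(\lambda_n)$. By Proposition~\ref{prop:gap} and the hypotheses, the relevant gaps have probability $o(\lambda_n)$ for small $\nu$. Proposition~\ref{prop:det} then yields the theorem.

Given $y_v=x$ and $y_{v'}=x'$, the variable $K$ has law $\Bin(n-2,u)$, where
\[
u=t+\int W(x',y)(1-W(x,y))\,dy\ge t+\eta t',\qquad\eta:=1-\|W\|_\infty.
\]
In case~3 we have $u\ge(1+\eta)\delta>\delta$, and the claim follows from~\eqref{eq:bin}.

In cases~1 and~2, take $\eps,t_0,\alpha$ as in Subsection~\ref{ssec:small}. Pairs with $t>t_0$ contribute an exponentially small amount. For $t\le t_0$, Markov's inequality for $\eps^{K-20R}$ bounds the conditional probability of being bad by
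\[
\eps^{-40}\big(1-(1-\eps)u+\eps^{-20}\Phi(t')\big)^{n-2}\le\eps^{-40}e^{-(1-2\eps)(n-2)u}.
\]

\xc{Case 1:} Here $u\ge\frac\eta2t+(1+\frac\eta2)t'$. Choose $\eps$ with $(1-3\eps)(1+\eta/2)\ge1$. By~\eqref{eq:t0}, the last bound is $O(e^{-\eta nt/4}(1-t')^{n-1})$. Hence, by~\eqref{eq:laplace},
\[
M_n=O\Big(\lambda_n\cdot n\int e^{-\eta nd/4}\Big)+o(\lambda_n)=o(\lambda_n).
\]

\xc{Case 2:} There is a constant $C_0$ with $\Phi(2t)\le C_0\Phi(t)$ for all $t>0$. We use $u\ge t$ and split the range of $d$ at the points $2^j/n$. Up to a constant factor, the pairs with $t\le t_0$ contribute at most
\[
n^2\int\Phi(d(x))e^{-nd(x)/2}\,dx\le n^2\Phi(1/n)^2\Big(1+\sum_{j\ge1}C_0^{2j}e^{-2^{j-2}}\Big).
\]
This is $O(\lambda_n^2)$, because $\lambda_n\ge n\Phi(1/n)/e$. \qed

\begin{remark}
When $\delta=0$, some hypothesis beyond Conditions A--C is needed for $P_n\sim\lambda_n$. For $k\ge2$, take disjoint sets $A_k,B_k$ of measures $1/n_k$ and $k^2/n_k$. Let $W=1$ between $A_k$ and $B_k$ and between any two points outside $\bigcup_kA_k$, and let $W=0$ elsewhere. If $n_k$ grows fast enough, the three conditions hold and $\lambda_{n_k}=O(e^{-k^2})$. However, with probability of order $k^2e^{-k^2}$, the graph $G_{n_k}$ has exactly two nodes in $A_k$ and one in $B_k$, and so has a violator.
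\end{remark}

\subsection{Proof of Theorem~\ref{thm:step}}

Formula~\eqref{eq:walk} is Lemma~\ref{lem:walk}, and for a cut barrier $\Delta$ has law $\Bin(n,b)$. We prove~\eqref{eq:stepH} and~\eqref{eq:stepC} together, with the following conventions.
\begin{itemize}
\item For~\eqref{eq:stepH}, ``barrier'' means Hall barrier, a node is {\em deficient} if it is isolated, and $c':=0$.
\item For~\eqref{eq:stepC}, all barriers count, a node is {\em deficient} if its degree is at most one, and $c':=c$.
\end{itemize}
Let $m$ be the smallest of $\delta$ and the margins of the barriers. The hypotheses give $0<m<1$. A barrier is {\em tight} if its margin is $m$. A quantity, or an event with that probability, is {\em negligible} if it is $O((1-m)^ne^{-\eps n})$ for some $\eps>0$. The right side of the formula to be proved is at least a constant times $n^{-1/2}(1-m)^n$, so negligible terms may be ignored.

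\mab{Nodes of small degree:}
Let $\mathcal L$ be the event that two nodes have degree below $10\alpha n$. For~\eqref{eq:stepH}, we also require the two nodes to be nonadjacent. We claim that $\mathcal L$ is negligible for small $\alpha$.

Given two nodes in classes $i$ and $j$, each other node is adjacent to at least one of them with probability
\[
u_{ij}=\sum_lx_l^*(p_{il}+p_{jl}-p_{il}p_{jl})\ge\delta\ge m.
\]
By~\eqref{eq:bin}, it suffices to exclude $u_{ij}=m$. Equality forces $p_{il}(1-p_{jl})=p_{jl}(1-p_{il})=0$ for all $l$. So rows $i$ and $j$ are equal and $\{0,1\}$-valued, and $x^*(N(i))=m$. If $p_{ii}=0$, then $(\{i\},N(i))$ is a Hall barrier of margin below $m$, which is impossible. If $p_{ii}=1$, then $p_{ij}=1$, which is excluded for~\eqref{eq:stepH}. For~\eqref{eq:stepC}, we have $N(i)\ne U$ because $m<1$. So $(\emptyset,N(i)\setminus\{i\})$ would be a cut barrier of margin below $m$. This proves the claim.

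Fix such an $\alpha$. Two deficient nodes imply $\mathcal L$. Hence the probability of a deficient node is $\lambda_n$, respectively $\lambda_n^\circ$, up to a negligible error.

\mab{Class sizes at a barrier:}
For a barrier, define the probability vector $\bar x$ by
\[
\bar x_i:=\frac{x_i^*}{1-\gamma}\times\begin{cases}\sqrt{b/a}&i\in I,\\ \sqrt{a/b}&i\in C,\\ 1&\text{otherwise.}\end{cases}
\]
Then $\bar x(I)=\bar x(C)$. The vector $\bar x$ determines the barrier. For a cut barrier it vanishes exactly on $C$, and for a Hall barrier it is positive and $\bar x_i/x_i^*$ is largest exactly on $I$. If $x(C)\le x(I)$, then
\[
D(x\|x^*)=D(x\|\bar x)-\log(1-\gamma)+\tfrac12\big(x(I)-x(C)\big)\log(b/a),
\]
where the last term is omitted for a cut barrier. So $\bar x$ is the unique minimizer of $D(\cdot\|x^*)$ on $\{x(C)\le x(I)\}$, with value $-\log(1-\gamma)$.

\begin{lemma}\label{lem:tight}
Let $(I,C)$ be tight, and let $K$ be any component of $S-(I\cup C)$.
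\begin{enumerate}
\item If $\emptyset\ne J\subsetneq I$, then $\bar x(N(J))>\bar x(J)$.
\item If $\emptyset\ne J\subseteq K$ spans no edge or loop, then $\bar x(N(J)\cap K)>\bar x(J)$. In particular, every class of $K$ has a neighbor in $K$.
\item If $I=\emptyset$, then every class of $C$ has a neighbor in $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every other barrier $(I',C')$ satisfies $\bar x(C')>\bar x(I')$. Otherwise, since its margin is at least $m$, the vector $\bar x$ would be its minimizer as well. Item~1 is the case $I'=J$. Item~2 follows from the case $I'=I\cup J$, as $N(I')\subseteq C\cup(N(J)\cap K)$. If item~3 failed for $j\in C$, then $(\emptyset,C\setminus\{j\})$ would be another barrier, with $\bar x(C\setminus\{j\})=0$.
\end{proof}

For a tight barrier, let $\eta$ be one quarter of the least positive value of $p_{ij}\bar x_j$. Given $\zeta>0$, call $G_n$ {\em typical} for this barrier if~\eqref{eq:edges} holds and
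\begin{enumerate}
\item[(T1)] $|n(j)/n-\bar x_j|\le\zeta$ for every class $j$;
\item[(T2)] every node of class $i$ has at least $\eta n$ neighbors in class $j$ whenever $p_{ij}\bar x_j>0$.
\end{enumerate}
By Lemma~\ref{lem:tight}, a typical graph has minimum degree at least $\eta n$. We take $\zeta$ below half of every positive $\bar x_j$, and so small that (T1) cannot hold for two different barriers. The next lemma is proved in Appendix~\ref{app:ham}.

\begin{lemma}\label{lem:ham}
Consider a tight barrier in the setting of~\eqref{eq:stepC}. If $\zeta$ and $\beta$ are small enough and $n$ is large, then every typical $G_n$ with $c\le\Delta\le\beta n$ has a Hamilton cycle.
\end{lemma}

Fix $\zeta$ accordingly. We claim that for small $\beta>0$, outside a negligible event,
\begin{equation}\label{eq:reduce}
\text{every barrier with }\Delta\le\beta n\text{ is tight, and }G_n\text{ is typical for it.}
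\end{equation}
By~\eqref{eq:types} and compactness, $\bP(\Delta\le\beta n)\le(1-\gamma)^ne^{\eps(\beta)n}$, where $\eps(\beta)\to0$ as $\beta\to0$. This disposes of the barriers that are not tight. For a tight barrier, \eqref{eq:types} and the uniqueness of $\bar x$ show that $\Delta\le\beta n$ without (T1) is negligible for small $\beta$. Given coordinates satisfying (T1), Chernoff's bound shows that (T2) fails with probability at most $e^{-\eps'n}$, where $\eps'>0$ does not depend on $\beta$. Choosing $\beta$ with $\eps(\beta)<\eps'$ proves~\eqref{eq:reduce}. We also take $\beta$ below $\alpha$ and every $\eta$, and small enough for Lemma~\ref{lem:ham}.

\mab{Identifying the failure event:}
Assume~\eqref{eq:edges} and~\eqref{eq:reduce}, and that $\mathcal L$ does not occur. Consider the event that there is a deficient node, and the events $\{\Delta<c'\}$ for the various barriers. By~\eqref{eq:reduce}, at most one of them occurs. It remains to show that $G_n$ fails exactly when one of them does.

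Each of them implies failure. This is clear for a deficient node, and $\Delta<0$ makes $V_I$ a violator. If $\Delta<c$, then by (T1), deleting $V_C$ leaves at least $n(I)+c>\max\{n(C),1\}$ components. So there is no Hamilton cycle.

Conversely, suppose that $G_n$ fails and has no deficient node. Fix $\nu>0$ small in terms of $\beta$. Then $G_n$ has an $(\alpha,\nu)$-gap $(X,Y)$. For~\eqref{eq:stepC}, this is Proposition~\ref{prop:det}. For~\eqref{eq:stepH}, take a violator $X$ and $Y:=V\setminus N(X)$; here $|X|>\alpha n$ because $\mathcal L$ does not occur.

Let $A$ be the set of classes containing at least $\beta n/(3q)$ nodes of $X$, and define $B$ likewise from $Y$. Both are nonempty, and $n(A)+n(B)\ge(1-\beta)n$. By~\eqref{eq:edges} and the choice of $\nu$, no edge or loop of $S$ joins $A$ to $B$. Put $I:=A\cap B$. If $I\ne\emptyset$, let $C:=N(I)$, and otherwise let $C:=U\setminus(A\cup B)$. In both cases $(I,C)$ is a barrier and $C$ avoids $A\cup B$, so
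\[
\Delta\le n-n(A)-n(B)\le\beta n.
\]
By~\eqref{eq:reduce}, the barrier is tight and $G_n$ is typical. For~\eqref{eq:stepC}, Lemma~\ref{lem:ham} now gives $\Delta<c$, as required.

For~\eqref{eq:stepH}, we have $X\subseteq Y$, so $I=A$. Suppose that $\Delta\ge0$. Fewer than $\beta n/3$ nodes of $X$ lie outside $V_I$, and
\[
|X|>|N(X)|\ge n(C)-\beta n/3\ge n(I)-\beta n/3.
\]
So $X$ misses fewer than $\beta n$ nodes of $V_I$, and (T2) gives $V_C\subseteq N(X)$. Then $|X|>n(I)$. Being independent, $X$ contains a node outside $V_I\cup V_C$. By Lemma~\ref{lem:tight} and (T2), this node has $\eta n$ neighbors outside $V_C$. Thus $|N(X)|\ge n(C)+\eta n>|X|$, a contradiction. Hence $\Delta<0$, and the proof is complete. \qed

\section{Conclusions}

For a graphon with the $H$-property, the logarithmic rate of failure is decided by isolated nodes and by independent sets that receive too many nodes. For Hamilton cycles in connected graphons, one must add separating sets that receive too few. When the minimum degree is zero, isolated nodes alone decide the rate. For step-graphons, these obstructions, together with nodes of degree one in the case of Hamilton cycles, account for the failure probability up to a factor $1+o(1)$. For general graphons whose rate is decided by $\theta$ or $\kappa$, we have determined only the exponent, and the subexponential factor remains open.

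\begin{thebibliography}{99}

\bibitem{BCB} M.-A. Belabbas, X. Chen, and T. Ba\c{s}ar, ``On the $H$-property for step-graphons and edge polytopes,'' {\em IEEE Control Systems Letters}, vol.~6, pp.~1766--1771, 2021.

\bibitem{BC} M.-A. Belabbas and X. Chen, ``Geometric characterization of the $H$-property for step-graphons,'' arXiv:2206.00232, 2022.

\bibitem{GC} W. Gao and X. Chen, ``On the $H$-property for step-graphons: The residual case,'' arXiv:2502.14853, 2025.

\bibitem{Chen} X. Chen, ``Hamiltonicity of step-graphons,'' arXiv:2510.02074, 2025.

\bibitem{BC2} M.-A. Belabbas and X. Chen, ``Graphons and the $H$-property,'' arXiv:2402.09692, 2024.

\bibitem{GHP} F. Garbe, J. Hladk\'y, and S. Piga, ``Hamiltonicity of inhomogeneous random graphs,'' preprint, 2026.

\bibitem{GHC} W. Gao, H. Hu, and X. Chen, ``Convergence rate of $H$-property for step-graphons,'' arXiv:2604.05138, 2026.

\bibitem{AK} Y. Alon and M. Krivelevich, ``Random graph's Hamiltonicity is strongly tied to its minimum degree,'' {\em Electron. J. Combin.}, vol.~27, no.~1, P1.30, 2020.

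\bibitem{HV} J. Hladk\'y and G. Viswanathan, ``Connectivity of inhomogeneous random graphs II,'' arXiv:2305.03607, 2023.

\bibitem{Posa} L. P\'osa, ``A theorem concerning Hamilton lines,'' {\em Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl.}, vol.~7, pp.~225--226, 1962.

\bibitem{KOT} D. K\"uhn, D. Osthus, and A. Treglown, ``Hamiltonian degree sequences in digraphs,'' {\em J. Combin. Theory Ser. B}, vol.~100, pp.~367--380, 2010.

\bibitem{GP} J. Greb\'ik and O. Pikhurko, ``Large deviation principles for graphon sampling,'' preprint, 2023.

\bibitem{DH} M. Dole\v{z}al and J. Hladk\'y, ``Matching polytons,'' arXiv:1606.06958, 2016.

\bibitem{DZ} A. Dembo and O. Zeitouni, {\em Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.

\bibitem{Hoe} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' {\em J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.

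\bibitem{Tutte} W. T. Tutte, ``The 1-factors of oriented graphs,'' {\em Proc. Amer. Math. Soc.}, vol.~4, pp.~922--931, 1953.

\bibitem{BR} R. R. Bahadur and R. Ranga Rao, ``On deviations of the sample mean,'' {\em Ann. Math. Statist.}, vol.~31, pp.~1015--1027, 1960.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:ham}}\label{app:ham}

Let $K_1,\dots,K_c$ be the components of $S-(I\cup C)$. A {\em block} is a pair $(L,R)$ equal to some $(K_j,K_j)$ or, for a Hall barrier, to $(I,C)$. Take $\tau_0$ from Lemma~\ref{lem:KOT} for the degree bound $\eta/2$, and put $\tau:=\tau_0\eta/4$.

\xc{1. Blocks have no gaps:} We claim that there is $\nu>0$ such that, for all small $\zeta$, every block of a typical graph has the following property: if $X\subseteq V_L$ and $Y\subseteq V_R$, then
\begin{equation}\label{eq:block}
|X|,|Y|\ge\tau n\ \text{ and }\ |X|+|Y|\ge(\bar x(L)-\nu)n\quad\Longrightarrow\quad e(X,Y)>\nu n^2.
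\end{equation}

Let $A\subseteq L$ and $B\subseteq R$ be nonempty, with no edge or loop of $S$ joining them. We first check that $\bar x(A)+\bar x(B)<\bar x(L)$. For the block $(I,C)$, we have $A\ne I$ and $B\subseteq C\setminus N(A)$, so item~1 of Lemma~\ref{lem:tight} applies. For a block $(K,K)$, put $J:=A\cap B$. If $J=\emptyset$, then $A\cup B\ne K$ because $K$ is connected. Otherwise $N(J)$ avoids $A\cup B$, and item~2 gives
\[
\bar x(A)+\bar x(B)\le\bar x(K)-\bar x(N(J)\cap K)+\bar x(J)<\bar x(K).
\]

Let $\sigma>0$ be a lower bound for the slack in these finitely many inequalities. Put $\xi:=\min\{\tau,\sigma\}/(8q)$, and let $\zeta\le\xi$ and $\nu<\sigma/2$. Given $X,Y$ as in~\eqref{eq:block}, let $A,B$ be the sets of classes in which they have at least $\xi n$ nodes. Both are nonempty. If no edge or loop joined them, (T1) would give $|X|+|Y|\le(\bar x(L)-\sigma/2)n$. So some $i\in A$ and $j\in B$ have $p_{ij}>0$, and~\eqref{eq:edges} gives $e(X,Y)\ge(p_{ij}\xi^2-o(1))n^2$. This proves~\eqref{eq:block} for small $\nu$.

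From now on, $\zeta$ and $\beta$ are small in terms of $\nu,\tau,\eta$ and $q$.

\xc{2. Paths through a component:} Let $K$ be a component. Let $z\ne z'$ be nodes of $V_C$, and let $Z\subseteq V_C\setminus\{z,z'\}$ have at most $\beta n$ nodes. Suppose that all these nodes lie in classes adjacent to $K$. We claim that there is a path from $z$ to $z'$ whose interior is exactly $V_K\cup Z$.

To the subdigraph of $\vec G_n$ induced by $V_K\cup Z$, add one node with out-neighbors $N(z)\cap V_K$ and in-neighbors $N(z')\cap V_K$. By (T2) and Lemma~\ref{lem:tight}, all in- and out-degrees are at least $\eta n$. If this digraph had a $(\tau_0,\nu/2)$-gap, deleting the at most $\beta n+1$ nodes outside $V_K$ would leave a pair contradicting~\eqref{eq:block}. So it has a Hamilton cycle by Lemma~\ref{lem:KOT}. Removing the added node and attaching $z$ and $z'$ gives the path.

\xc{3. Cut barriers:} Here $2\le c\le n(C)\le\beta n$, and every class of $C$ is adjacent to every component. Choose distinct $z_1,\dots,z_c\in V_C$ and put $z_{c+1}:=z_1$. By part~2, join $z_j$ to $z_{j+1}$ through $K_j$, placing all the other nodes of $V_C$ on the first path. These paths form a Hamilton cycle.

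\xc{4. Hall barriers:} We first partition $V\setminus V_I$ into exactly $n(I)$ paths with both ends in $V_C$, allowing single nodes as paths.

Suppose $c\ge1$. Since $S$ is connected, each $K_j$ is adjacent to some class of $C$, and that class has at least $\eta n$ nodes. By part~2, choose disjoint paths, one through each $K_j$, with $|Z|=\Delta-c$ for the first and $Z=\emptyset$ for the others. Suppose instead that $c=0$. Then $C$ spans an edge or loop of $S$, since otherwise $N(C)\subseteq I$ and Condition B would give $a>b$. By (T2), we greedily find a path with $\Delta$ edges inside $V_C$. In both cases, adding the unused nodes of $V_C$ as single nodes gives $n(C)-\Delta=n(I)$ paths. Orient each of them.

The last nodes of these paths omit only $\Delta\le\beta n$ nodes of $V_C$. So the balanced bipartite graph between them and $V_I$ has minimum degree at least $\eta n/2$. If it had no perfect matching, Hall's theorem would give sets $X,Y$ on opposite sides with $e(X,Y)=0$ and $|X|+|Y|>n(I)$. The degree bound forces $|X|,|Y|\ge\eta n/2$, contradicting~\eqref{eq:block}. Hence there is a perfect matching, and we extend each path by its partner in $V_I$.

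We now have $n(I)$ disjoint paths that cover $V$, each starting in $V_C$ and ending in $V_I$. Form a digraph on these paths, with an edge from one path to another whenever the end of the first is adjacent to the start of the second. All its in- and out-degrees are at least $\eta n/2$. If $(X,Y)$ were a $(\tau_0,\nu/2)$-gap in it, then the ends of the paths in $X$ and the starts of the paths in $Y$ would contradict~\eqref{eq:block} for the block $(I,C)$. By Lemma~\ref{lem:KOT}, the digraph has a Hamilton cycle, and so does $G_n$. \qed

\end{document}
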